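\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cx}{\mathcal{X}}
\newcommand{\cd}{\mathcal{D}}
\newcommand{\cf}{\mathcal{F}}
\newcommand{\ch}{\mathcal{H}}
\newcommand{\ck}{\mathcal{K}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\vomega}{\boldsymbol{\omega}}
\newcommand{\inner}[1]{\left\langle #1\right\rangle}
\newcommand{\coef}{\mathrm{co}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\tr}{tr}
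\DeclareMathOperator*{\smax}{smax}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}

\title{Learning Deep Hierarchical Models:\\ End-to-End Training and Optimal Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Daniely showed that a residual network, trained one layer at a time, learns $n$ labels that form an unknown hierarchy of degree $K$ polynomial threshold functions. Such hierarchies can compute any polynomial size circuit. We strengthen this result in two ways.

First, we remove layerwise training. We show that gradient descent on all the residual blocks together, with one constant step size, learns every such hierarchy in polynomial time. The labels are used only at the output. The blocks have access to the input, and the objective includes weight decay and Jacobian regularization. In fact, every approximate stationary point that is no worse than the initialization has small error.

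Second, we obtain the optimal sample complexity on the original architecture. For smooth activations, a layerwise algorithm has error $\tilde O(nN^K/m)$ from $m$ examples, where $N$ is the number of variables on which a label may depend. We prove a matching lower bound. For a hierarchy with $r$ levels and coefficient norm $M$, the previous bound was $\tilde O(r^2M^{2K+10}N^{K^2+5K+1}/m)$. The number of layers spent on each level drops from polynomial to logarithmic.
\end{abstract}

\tableofcontents

\section{Introduction}

Which deep computations can a neural network learn by gradient methods? Daniely \cite{daniely2026} recently gave a broad answer. Suppose that each example has $n$ binary labels, arranged in an unknown hierarchy $L_1\subseteq\dots\subseteq L_r=[n]$. The labels in $L_1$ are polynomial threshold functions (PTFs) of the input, and the other labels in $L_i$ are PTFs of those in $L_{i-1}$. The gates of any Boolean circuit with bounded fan-in form such a hierarchy. He proved that residual networks learn these models with polynomial resources.

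His theorem trains one layer and freezes it before moving to the next, whereas in practice all layers follow the gradient of one objective. He lists this among the inherent limitations of the result, and also asks for better quantitative bounds. We address both questions.

Our main result, Theorem \ref{thm:joint}, concerns joint training. Here the objective is not convex, and a label that was learned early can be lost later. We therefore study the points at which gradient descent stops. At a stationary point of a very deep network with weight decay, a certain energy is almost conserved across the layers. This forces the last block to be small, and then stationarity in the last block says that \emph{no additional block could improve the output}. For a hierarchical target, such an output must be correct, since an additional block could improve the lowest label that is wrong. The difficulty is that Jacobians can grow exponentially with the depth. This would spoil both the conservation law and the convergence of gradient descent. We add Jacobian penalties that keep these quantities polynomial, and prove that they create no bad stationary points.

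Our second result, Theorem \ref{thm:layer}, keeps the architecture of \cite{daniely2026} and its layerwise order, and improves the depth, the width and the error. In the table below, $K\ge3$ and $M$ bound the degree and the coefficient norm of the PTFs, $N$ is the number of variables that they may read, $\gamma$ is a robustness parameter, and $m$ is the sample size. The bounds of \cite{daniely2026} do not display the input dimension $d$, so we compare them for $d=O(n)$.

\begin{center}
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c|c}
 & depth & width & $m\,\cdot$ error\\ \hline
\cite[Theorem 4.3]{daniely2026} & $\tilde O(r/\gamma)$ & $\tilde O(M^4N^{2K}/\gamma^{2K+4})$ & $\tilde O(r^2M^4N^{2K+1}/\gamma^{2K+6})$\\
Theorem \ref{thm:layer}, same activations & $O(r\log(1/\gamma))$ & $\tilde O(M^2N^{K}/\gamma^{K+2})$ & $\tilde O(nM^2N^{K}/\gamma^{K+2})$\\
Theorem \ref{thm:layer}, smooth activations & $O(r\log(1/\gamma))$ & $\tilde O(N^K)$ & $\tilde O(nN^K)$\\
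Theorem \ref{thm:lower}, any learner & & & $\Omega(nN^K)$
\end{tabular}
\end{center}
Without a robustness assumption one takes $1/\gamma=\Theta(MN^{K/2})$. For $K=3$, the dependence of the error on $N$ then improves from $N^{25}$ to at most $N^4$.

\paragraph{Related Work}
The closest work is \cite{daniely2026}. From it we take the model, the residual blocks with fixed random inner weights, the use of a dominant bias, and the idea of first predicting a label weakly by its PTF and then sharpening the prediction with a cubic. Learning circuits from a teacher who labels the gates goes back to Rivest and Sloan \cite{rivest1988}, whose teacher presents them in order.

Other deep targets have been learned without intermediate labels. Ren, Dandi, Krzakala and Lee \cite{ren2026} learn random hierarchy models by layerwise training, and Ren, Wang and Lee \cite{ren2026b} separate logarithmic from constant depth. Allen-Zhu and Li \cite{allenzhu2023} train a superconstant number of layers together on deep quadratic targets. These results do not cover arbitrary circuits. Abbe and Sandon \cite{abbe2020} show that SGD can emulate any efficient learner, on a network that is built to encode that learner. We know of no earlier polynomial time guarantee for joint training of a randomly initialized network on targets of polynomial depth.

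Our tools also have precedents. The optimal control view of residual networks is developed in \cite{li2018}. Conservation of energy across the layers under weight decay was studied by Owhadi \cite{owhadi2020} and by Jacot and Kaiser \cite{jacot2024}. We need a version for approximate stationary points, with polynomial error terms. B{\l}asiok, Gopalan, Hu and Nakkiran \cite{blasiok2023} derive calibration from the assumption that a network cannot be improved by post-processing, and our Lemma \ref{lem:post} is in that spirit. Jacobian penalties appear in \cite{drucker1992,bishop1995,finlay2020}. Our width bound combines the flat limit of kernel methods \cite{driscoll2002} with the small ball method \cite{km2015}.

\section{Notation and Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm of vectors and the spectral norm of matrices, $\|\cdot\|_F$ for the Frobenius norm, and $(\x|\y)$ for concatenation. The Euclidean norm of the coefficients of a polynomial $p$ is $\|p\|_\coef$. If $p$ has degree at most $K$ and at most $N$ variables, then it has at most $(N+1)^K$ monomials. By Cauchy--Schwarz,
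\begin{equation}\label{eq:lip}
|p(\z)|\le (N+1)^{K/2}\|p\|_\coef\quad\text{and}\quad \|\nabla p(\z)\|_1\le K(N+1)^{K/2}\|p\|_\coef\qquad\text{if }\|\z\|_\infty\le1 .
\end{equation}

We fix an integer $K\ge3$ and a bounded, Lipschitz, non-constant activation $\sigma$. We call $\sigma$ \emph{smooth} if it has $K+1$ bounded continuous derivatives, as $\tanh$ and the sigmoid do. The letters $c,C$ denote positive constants that may change between occurrences. These constants, and those in $O(\cdot)$, depend only on $K$ and $\sigma$. The notation $\tilde O$ also hides polylogarithmic factors in all the parameters.

\subsection{Random Layers}
Let $\frac12\le\beta<1$ and $\zeta=\sqrt{1-\beta^2}$. A \emph{$\beta$-Xavier layer} of width $q$ on $\reals^{N'}$ is the map
\[
\phi(\z)=q^{-1/2}\sigma(W\z+\bb)\in\reals^q,
\]
where the entries of $W$ and $\bb$ are independent centered Gaussians, with variances $\zeta^2/N'$ and $\beta^2$ respectively. Note that $\|\phi(\z)\|\le\|\sigma\|_\infty$.

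\subsection{The Soft Maximum}
For a parameter $\kappa>0$ let $\smax_{i\in[s]}a_i=\kappa^{-1}\ln\sum_{i=1}^s\exp(\kappa a_i)$. This function is convex and increasing, and it lies between $\max_i a_i$ and $\max_ia_i+\kappa^{-1}\ln s$. Its gradient is a probability vector, and its second derivative in a direction $\bv$ is at most $\kappa\|\bv\|_\infty^2$.

\section{The Hierarchical Model}

We use the general (ensemble) form of the model in \cite{daniely2026}. Let $G$ be a finite set of locations. Each $g\in G$ has a window of $w$ locations $e_1(g),\dots,e_w(g)$, with $e_1(g)=g$. For a family of vectors $\x=(\x_g)_{g\in G}$ put $E_g(\x)=(\x_{e_1(g)}|\cdots|\x_{e_w(g)})$. Ordinary multi-label learning is the case $|G|=w=1$.

Let $\cx\subseteq[-1,1]^d$ and $I=[n]\times G$. The target is a function $\f^*:\cx^G\to\{\pm1\}^I$. The learner receives $m\ge2$ independent points $\x^1,\dots,\x^m$ from an arbitrary distribution $\cd$, together with $\y^t=\f^*(\x^t)$. The error of $\hat\f:\cx^G\to\reals^I$ is $\Err_\cd(\hat\f)=\Pr_{\x\sim\cd}(\sign(\hat\f(\x))\ne\f^*(\x))$. We say that $\hat\f$ \emph{fits the sample} if $y^t_{j,g}\hat f_{j,g}(\x^t)\ge\frac12$ for all $t,j,g$.

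\begin{definition}[hierarchy]
Let $M,B\ge1$ and $0<\xi\le1$. Sets $L_1\subseteq\dots\subseteq L_r=[n]$ form an \emph{$(r,K,M,B,\xi)$-hierarchy} for $\f^*$ if there are polynomials $p_1,\dots,p_n$, of degree at most $K$ and coefficient norm at most $M$, such that for all $\x\in\cx^G$ and $g\in G$:
\begin{itemize}
\item If $j\in L_1$, then $1\le f^*_{j,g}(\x)\,p_j(E_g(\x))\le B$.
\item If $j\in L_i\setminus L_{i-1}$ with $i\ge2$, then $1\le f^*_{j,g}(\x)\,p_j(\z)\le B$ for every $\z\in[-1,1]^{w|L_{i-1}|}$ with $\|\z-E_g(\f^*_{L_{i-1}}(\x))\|_\infty\le\xi$. Here $\f^*_{L}$ is the restriction of $\f^*$ to the labels in $L$.
\end{itemize}
An \emph{$(r,K,M)$-hierarchy} is defined in the same way, with $B=\infty$ and $\xi=0$.
\end{definition}

Throughout the paper,
\[
N=w(n+d)\qquad\text{and}\qquad\gamma=\tfrac12\min(1/B,\xi).
\]
By \eqref{eq:lip}, doubling the polynomials turns an $(r,K,M)$-hierarchy into an $(r,K,2M,B,\xi)$-hierarchy with $B=2M(N+1)^{K/2}$ and $\xi=1/(KB)$. Thus our results apply to all $(r,K,M)$-hierarchies, with $1/\gamma=O(MN^{K/2})$.

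\subsection{Two Ways to Improve a Prediction}
Both upper bounds use the next two lemmas. The first predicts a label weakly once the lower labels are accurate.

\begin{lemma}\label{lem:weak}
Suppose that $\f^*$ has an $(r,K,M,B,\xi)$-hierarchy. There are polynomials $\tilde p_j$, of degree at most $K$ and coefficient norm at most $M$, such that the following holds for all $\x$ and $g$, with $\y=\f^*(\x)$.
\begin{itemize}
\item If $j\in L_1$, then $|\tilde p_j(E_g(\x))-y_{j,g}|\le1-2\gamma$.
\item If $j\in L_i\setminus L_{i-1}$ with $i\ge 2$, then $\tilde p_j$ is defined on $\reals^{wn}$ and reads only coordinates of labels in $L_{i-1}$. If $\bh\in\reals^I$ satisfies $|h_{l,g'}-y_{l,g'}|\le\gamma$ for all $l\in L_{i-1}$ and $g'\in G$, then
\[
|\tilde p_j(E_g(\bh))-y_{j,g}|\le1-2\gamma\quad\text{and}\quad\|\nabla\tilde p_j(E_g(\bh))\|_1\le KM(N+1)^{K/2}.
\]
\end{itemize}
\end{lemma}
\begin{proof}
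Take $\tilde p_j=p_j/B$ in the first case and $\tilde p_j(\z)=p_j(\z/(1+\gamma))/B$ in the second. In the second case $y_{l,g'}h_{l,g'}/(1+\gamma)\in[1-2\gamma,1]\subseteq[1-\xi,1]$. So in both cases $y_{j,g}\tilde p_j\in[1/B,1]\subseteq[2\gamma,1]$. The gradient bound follows from \eqref{eq:lip}.
\end{proof}

The second lemma sharpens a weak prediction $u$. The number $s$ will represent the sensitivity of $u$ to perturbations. Sharpening can increase the sensitivity, but the gain in accuracy is larger.

\begin{lemma}\label{lem:cubic}
Let $T(u)=u+(u-u^3)/12$. If $y\in\{\pm1\}$, $s\ge0$ and $|u-y|+s\le\ell\le1$, then
\[
|T(u)-y|+|T'(u)|s\le \ell-\ell(1-\ell)/12 .
\]
\end{lemma}
\begin{proof}
As $T$ is odd, we may take $y=1$, so that $u\in[0,2]$. Let $a=|u-1|$. The left side increases with $s$, so we may take $s=\ell-a$. On $[0,2]$ we have $|T(u)-1|=a(1-u(1+u)/12)$ and $T'(u)=1+(1-3u^2)/12>0$. Hence the left side equals $\ell-X/12$, where
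\[
X=au(1+u)-s(1-3u^2).
\]
If $u\ge1$, then $X\ge2a+2s=2\ell$. Otherwise $u=1-a$. Put $b=1-\ell=u-s\ge0$. Since $u\ge s$ and $u\ge b$,
\[
X=ba(1+u)+2su^2\ge ba+bas+bsu=b(a+s)=\ell(1-\ell).\qedhere
\]
\end{proof}

\section{Algorithms and Main Results}

Both of our networks have $D$ blocks. Block $k$ consists of a $\beta$-Xavier layer $\phi_k$ of width $q$, followed by a matrix $V_k\in\reals^{n\times q}$. As in \cite{daniely2026}, the layers $\phi_k$ are independent and stay fixed, while $V=(V_1,\dots,V_D)$ starts at zero and is trained.

\subsection{End-to-End Training}
Let $\tau=1/D$. On input $\x$, the network computes $\bh_0=0\in\reals^I$ and
\begin{equation}\label{eq:net}
\bh_k=\bh_{k-1}+\tau\,\bv_k(\bh_{k-1},V_k),\qquad\text{where}\quad \bv_k(\bh,U)=\Big(U\phi_k\big(E_g(\x)|E_g(\bh)\big)\Big)_{g\in G}.
\end{equation}
Its output is $\bh_D$. This is a residual network whose stream also carries an unchanged copy of the input.

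Let $A_k(\bh,U)=\partial_\bh\bv_k(\bh,U)\in\reals^{I\times I}$, and abbreviate $A_k=A_k(\bh_{k-1},V_k)$. For $l\le k$, the Jacobian of $\bh_k$ with respect to $\bh_l$ is $J_{l,k}=(\Id+\tau A_k)\cdots(\Id+\tau A_{l+1})$, with $J_{k,k}=\Id$. The \emph{sensitivity matrix} of layer $k$ is $\Sigma_k=\tau\sum_{l=1}^kJ_{l,k}J_{l,k}^\top$. It describes, to first order, the covariance of $\bh_k$ when small independent noise is added after every block. It is computed in the forward pass by
\begin{equation}\label{eq:sigma}
\Sigma_0=0,\qquad \Sigma_k=(\Id+\tau A_k)\Sigma_{k-1}(\Id+\tau A_k)^\top+\tau\Id .
\end{equation}

A superscript $t$ indicates that the input is $\x^t$. Let $h^t_{j,g}$ and $s^t_{j,g}$ be the $(j,g)$ entries of $\bh^t_D$ and of the diagonal of $\Sigma^t_D$. Given $\nu,\lambda>0$, define
\[
\Lambda_j=\smax_{t\in[m],\,g\in G,\,\pm}\left(\pm(h^t_{j,g}-y^t_{j,g})+\nu\sqrt{1+s^t_{j,g}}\right),\qquad \Omega_k=\smax_{t\in[m]}\frac{\tr\Sigma^t_k}{|I|}.
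\]
Thus $\Lambda_j$ is a smoothed worst case error of label $j$, with a charge for sensitivity. The objective is
\begin{equation}\label{eq:obj}
F(V)=\sum_{j=1}^n\Lambda_j+\tau\sum_{k=0}^{D-1}\Omega_k+\frac{\lambda\tau}{2}\sum_{k=1}^D\|V_k\|_F^2 .
\end{equation}
All its terms are non-negative. The labels appear only in the terms $\Lambda_j$, which are computed at the output.

\begin{algorithm}\label{alg:joint}
Starting from $V=0$, repeat $V\leftarrow V-\mu\nabla F(V)$ until $\|\nabla F(V)\|\le D^{-2}$.
\end{algorithm}

\begin{theorem}[Main]\label{thm:joint}
Let $\sigma$ be smooth, let $\Pi=N+|G|+M+1/\gamma+\ln m$, and let $q=D=\lceil\Pi^{C}\rceil$ for a large enough constant $C$. One can choose $\beta,\kappa,\nu,\lambda,\mu$, depending only on $n,d,w,|G|,M,\gamma,m$, so that with probability at least $1-1/m$ over the random layers the following holds for every $\f^*$ with an $(r,K,M,B,\xi)$-hierarchy and every sample of size $m$.
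\begin{enumerate}
\item If $F(V)\le5n$ and $\|\nabla F(V)\|\le D^{-2}$, then the network with weights $V$ fits the sample.
\item We have $F(0)\le4n$, and Algorithm \ref{alg:joint} stops at a point as in item 1 after $\poly(\Pi)$ steps.
\end{enumerate}
The expected error of the resulting network is at most $\poly(\Pi)/m$. The same bound holds for any other method that finds a point as in item 1.
\end{theorem}

Each step is one backpropagation through \eqref{eq:net} and \eqref{eq:sigma}, and takes $m\cdot\poly(\Pi)$ arithmetic operations. So error $\epsilon$ is reached in polynomial time from $\poly(N,|G|,M,1/\gamma)\cdot\tilde O(1/\epsilon)$ examples. The algorithm does not need to know $r$.

\subsection{Layerwise Training at the Optimal Rate}
Here we use the network of \cite{daniely2026}, in which only the first block reads the input. It computes $\bh_0=0$ and
\[
\bh_k=\bh_{k-1}+\big(V_k\phi_k(\z_{k,g})\big)_{g\in G},\qquad\text{where }\z_{1,g}=E_g(\x)\text{ and }\z_{k,g}=E_g(\bh_{k-1})\text{ for }k\ge2,
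\]
and outputs $\bh_D$. We omit the fixed orthogonal output matrix of \cite{daniely2026}. It amounts to a change of basis in the stream, which preserves the law of the random layers. The loss of label $j$ is its largest absolute error on the sample.

\begin{algorithm}\label{alg:layer}
Let $\eta=\gamma/200$ and fix a radius $R$. For $k=1,\dots,D$, and for each $j\in[n]$, use projected subgradient descent to minimize
\[
\ell_{k,j}(\bu)=\max_{t,g}\left|(\bh^t_{k-1})_{j,g}+\inner{\bu,\phi_k(\z^t_{k,g})}-y^t_{j,g}\right|
\]
over $\|\bu\|\le R$, to accuracy $\eta$. Round the entries of $\bu$ towards zero, to multiples of $\eta/(\sqrt q\|\sigma\|_\infty)$. If now $\ell_{k,j}(\bu)\le\ell_{k,j}(0)-\eta$, set row $j$ of $V_k$ to $\bu$. Otherwise leave that row zero.
\end{algorithm}

The function $\ell_{k,j}$ is convex and $\|\sigma\|_\infty$-Lipschitz, so $O(R^2/\eta^2)$ steps suffice for each row.

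\begin{theorem}\label{thm:layer}
Suppose that $\f^*$ has an $(r,K,M,B,\xi)$-hierarchy and that $D\ge r(\lceil50\ln(1/\gamma)\rceil+2)$. For suitable $\beta$, a polynomially bounded $R$, and
\begin{enumerate}
\item $q=O(N^K+\ln(mD))$ if $\sigma$ is smooth,
\item $q=\tilde O(M^2N^K/\gamma^{K+2})$ in general,
\end{enumerate}
the network returned by Algorithm \ref{alg:layer} has expected error $\tilde O(nq/m)$.
\end{theorem}

For smooth activations this rate is optimal up to logarithmic factors, in the worst case over the dimensions.

\begin{theorem}\label{thm:lower}
Let $\cx=\{0,1\}^d$ with $d\ge2n$ and $w(d-n)\ge K$, and suppose that every window consists of $w$ distinct locations. Let $H=n\binom{w(d-n)}{K}=\Theta(nN^K)$. For every learner and every $m\ge H$, there are a distribution and a target with a $(1,K,O(N^{K/2}))$-hierarchy on which the expected error is at least $H/(8m)$.
\end{theorem}

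\section{Proof of Theorem \ref{thm:joint}: Stationary Points Learn the Hierarchy}

We need two facts about random layers, which are proved in Section \ref{sec:neurons}. The first says that one layer approximates all polynomials of degree $K$, along with their gradients.

\begin{lemma}\label{lem:smooth}
Let $\sigma$ be smooth, let $0<\delta\le\frac12$, and let $\phi$ be a $\beta$-Xavier layer on $\reals^{N'}$, $N'\le N$, of width $q\ge C(N^K+\ln(1/\delta))$. Put $\Delta=\sqrt{2N\ln(4qN/\delta)}$. With probability at least $1-\delta$ the following holds. Every row of $W$ has $\ell^1$ norm at most $\zeta\Delta$. For every polynomial $p$ of degree at most $K$ there is $\bu$ with $\|\bu\|\le C(N/\zeta)^K\|p\|_\coef$ such that $\psi=\inner{\bu,\phi}-p$ satisfies
\[
|\psi(\z)|+\|\nabla\psi(\z)\|_1\le C\zeta N^K(\Delta\rho)^{K+1}\|p\|_\coef\qquad\text{whenever }\rho\ge1\text{ and }\|\z\|_\infty\le\rho .
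\]
\end{lemma}

The second says that different blocks have almost the same kernel $\ck_k(\z,\z')=\inner{\phi_k(\z),\phi_k(\z')}$.

\begin{lemma}\label{lem:kernel}
Let $\sigma$ be smooth and $\rho\ge1$. Condition on the event that all rows of the weight matrices of $\phi_1,\dots,\phi_D$ have $\ell^1$ norm at most $1$. With probability at least $1-\frac1{2m}$, for every $k$, all partial derivatives of $\ck_k-\ck_D$ of order between $0$ and $2$ in each argument are $O\big(\sqrt{N\ln(\rho qDmN)/q}\big)$ on $[-\rho,\rho]^N\times[-\rho,\rho]^N$.
\end{lemma}

Let $q=D$. We call a quantity \emph{tame} if it is bounded by a polynomial in $\Pi+\ln D$ that depends only on $K$ and $\sigma$. We write $O^*(a)$ for a quantity whose norm is at most $a$ times a tame factor. Note that $m$ and $D$ themselves do not count as tame. We will use finitely many inequalities of the form $O^*(\sqrt\tau)\le1$. All of them hold once the constant $C$ in the theorem is large enough.

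We choose the parameters in the following order. First,
\[
\nu=\frac{\gamma}{200KM(N+1)^{K/2}},\qquad\kappa=\frac{\ln(2m|G|)}{\nu}.
\]
Each soft maximum in $F$ then exceeds the maximum by at most $\nu$. Next, apply Lemma \ref{lem:smooth} to each block with $\delta=1/(2mD)$. Choose $\zeta\le\frac12$, with $1/\zeta$ tame, such that $\zeta\Delta\le1$ and the error in that lemma is at most $\nu/(5n)$ when $\rho=6n$ and $\|p\|_\coef\le2M$. Let $R\ge1$ be the resulting tame bound on $\|\bu\|$, and put
\[
\lambda=\frac{\nu^4}{64n^2R^2}.
\]
Finally, apply Lemma \ref{lem:kernel} with the tame radius $\rho_1=1+\|\sigma\|_\infty\sqrt{10n/\lambda}$. With probability at least $1-1/m$ the conclusions of both lemmas hold, and we assume this from now on. In particular, $\bv_k(\bh,U)$ and its derivatives in $\bh$ up to order three are $O^*(\|U\|_F)$, for all $\x$ and $\bh$.

The proof has three steps.
\begin{enumerate}
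\item On the set $\{F\le5n\}$, the Jacobians and the Hessian of $F$ are tame (Lemmas \ref{lem:jac} and \ref{lem:reg}).
\item At an approximate stationary point in this set, the gradient of the loss with respect to an additional block is small (Lemma \ref{lem:energy}).
\item If that gradient is small, then the network fits the sample (Lemma \ref{lem:post}).
\end{enumerate}

\subsection{Regularity on the Sublevel Set}
If $F(V)\le5n$, then for every $t$ we have
\begin{equation}\label{eq:budget}
\tau\sum_{k=1}^D\|V_k\|_F^2\le\frac{10n}\lambda,\qquad \tau\sum_{k=1}^D\|V_k\|_F\le\sqrt{\frac{10n}{\lambda}},\qquad \tau^2\sum_{1\le l\le k\le D-1}\|J^t_{l,k}\|_F^2\le5n|I| .
\end{equation}
The second bound follows from the first. It shows that all inputs to all blocks lie in $[-\rho_1,\rho_1]^N$.

\begin{lemma}\label{lem:jac}
If $F(V)\le5n$, then $J^t_{l,k}$ and $\Sigma^t_k$ are $O^*(1)$ for all $t$ and all $0\le l\le k\le D$.
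\end{lemma}
\begin{proof}
Fix $t$. Let $C_0\ge1$ be a tame number with $\|A_k(\bh,U)\|\le C_0\|U\|_F$. Put $\theta=\lambda/(10nC_0^2)$ and $s=\lfloor\theta D\rfloor$. Since $1/\theta$ is tame, $\theta D\ge1$ and so $\tau s\ge\theta/2$. If $k-l\le s$, then Cauchy--Schwarz and \eqref{eq:budget} give $\tau\sum_{l<i\le k}\|A_i\|\le C_0\sqrt{10n\theta/\lambda}=1$, and hence $\|J_{l,k}\|\le3$. It follows that $\|J_{l,k}\|\le9$ if $k-l\le2s$.

Suppose that $k-l>2s$. There are $s^2$ pairs $(l',k')$ with $l<l'\le l+s$ and $k-s\le k'<k$. By the last bound in \eqref{eq:budget}, one of them has $\|J_{l',k'}\|^2\le5n|I|/(\tau s)^2\le20n|I|/\theta^2$. Therefore $J_{l,k}=J_{k',k}J_{l',k'}J_{l,l'}$ is tame. The bound on $\Sigma_k$ follows from its definition.
\end{proof}

We now view the forward pass on the whole sample as a single dynamical system. A \emph{state} is a tuple $Z=(\bh^t,\Sigma^t)_{t\in[m]}$ of vectors and symmetric matrices, and $Z_k$ is the state at layer $k$. We use the standard inner product on such tuples, and the dual norms
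\[
\|Z\|_{\max}=\max_t\|Z^t\|,\qquad\|P\|_{\mathrm{sum}}=\sum_t\|P^t\|,
\]
where each component carries the Euclidean norm. States and their increments are always measured in the first norm, and gradients with respect to states in the second. This keeps factors of $m$ out of the estimates.

Write $\sum_j\Lambda_j=\Lambda(Z_D)$ and $\Omega_k=\Omega(Z_k)$. By the properties of the soft maximum, $\Lambda$ and $\Omega$ have tame first and second derivatives wherever all the $\Sigma^t$ are positive semidefinite. For fixed $V$, regard $\Lambda(Z_D)+\tau\sum_{i=k}^{D-1}\Omega(Z_i)$ as a function of $Z_k$, through \eqref{eq:net} and \eqref{eq:sigma}. Let $P_k$ be its gradient. In particular $P_D=\nabla\Lambda(Z_D)$. Let $Z^\circ=(0,\Id)_{t\in[m]}$.

\begin{lemma}\label{lem:reg}
If $F(V)\le5n$, then $\nabla^2F(V)=O^*(1)$. Moreover, $P_k=O^*(1)$ and $\inner{P_k,Z^\circ}\ge0$ for all $k$.
\end{lemma}
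\begin{proof}
Move $V$ along a line at unit speed, and denote derivatives by dots. For each example,
\begin{align}
\dot\bh_k&=\tau\sum_{l=1}^k J_{l,k}\,\bv_l(\bh_{l-1},\dot V_l),\label{eq:d1}\\
\dot A_k&=A_k(\bh_{k-1},\dot V_k)+\partial_\bh A_k(\bh_{k-1},V_k)[\dot\bh_{k-1}],\label{eq:d2}\\
\dot J_{l,k}&=\tau\sum_{l<i\le k}J_{i,k}\dot A_iJ_{l,i-1}.\label{eq:d3}
\end{align}
By Lemma \ref{lem:jac} and \eqref{eq:budget}, these give in turn $\dot\bh_k=O^*(1)$, $\dot A_k=O^*(1+\|V_k\|_F)$ and $\dot J_{l,k}=O^*(1)$. Differentiating the three identities once more gives, in the same order, the same bounds for $\ddot\bh_k$, $\ddot A_k$ and $\ddot J_{l,k}$. Hence $\dot Z_k$ and $\ddot Z_k$ are tame, and so is $\ddot F$.

Now fix $V$ and move $Z_l$ at unit speed. For $k\ge l$ we have $\dot\bh_k=J_{l,k}\dot\bh_l=O^*(1)$. Equations \eqref{eq:d2} and \eqref{eq:d3}, with $\dot V=0$, give $\dot J_{i,k}=O^*(1)$ for $l\le i\le k$. Since
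\begin{equation}\label{eq:restart}
\Sigma_k=J_{l,k}\Sigma_lJ_{l,k}^\top+\tau\sum_{l<i\le k}J_{i,k}J_{i,k}^\top,
\end{equation}
we get $\dot Z_k=O^*(1)$, and therefore $P_l=O^*(1)$. If $\dot Z_l=Z^\circ$, then no $\bh_k$ moves, and \eqref{eq:restart} gives $\dot\Sigma_k=J_{l,k}J_{l,k}^\top$. This matrix has a non-negative diagonal, so neither $\Lambda$ nor $\Omega$ decreases. Thus $\inner{P_l,Z^\circ}\ge0$.
\end{proof}

\subsection{Conservation of Energy Across the Layers}
For a state $Z$ and $U\in\reals^{n\times q}$, let $A^t=A^t_k(\bh^t,U)$ and define
\[
\Phi_k(Z,U)=\big(\bv^t_k(\bh^t,U),\;A^t\Sigma^t+\Sigma^t(A^t)^\top\big)_{t},\qquad \Xi_k(Z,U)=\big(0,\;A^t\Sigma^t(A^t)^\top\big)_t .
\]
The map $\Phi_k$ is linear in $U$, and $\Xi_k$ is quadratic in $U$. The forward pass becomes
\begin{equation}\label{eq:state}
Z_k=Z_{k-1}+\tau\big(\Phi_k(Z_{k-1},V_k)+Z^\circ\big)+\tau^2\,\Xi_k(Z_{k-1},V_k).
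\end{equation}
Define $\Gamma_k(Z,P)\in\reals^{n\times q}$ by requiring that $\inner{\Gamma_k(Z,P),U}=\inner{P,\Phi_k(Z,U)}$ for all $U$. Then $\Gamma_D(Z_D,P_D)$ is the gradient of $\Lambda$ with respect to an additional block, which has zero weights and applies $\phi_D$ to the output of the network.

\begin{lemma}\label{lem:energy}
If $F(V)\le5n$ and $\|\nabla F(V)\|\le\tau^2$, then $\|\Gamma_D(Z_D,P_D)\|_F\le\nu/R$.
\end{lemma}
\begin{proof}
Define the energy
\[
\ch_k(Z,P)=\Omega(Z)+\inner{P,Z^\circ}-\frac1{2\lambda}\|\Gamma_k(Z,P)\|_F^2 .
\]
The matrix $\Gamma_k$ is a sum over $t$ of terms that are linear in $P^t$ and depend otherwise only on $Z^t$. So $\Gamma_k$, $\ch_k$, and their first two derivatives are tame whenever $\|Z\|_{\max}$ and $\|P\|_{\mathrm{sum}}$ are tame. By Lemmas \ref{lem:jac} and \ref{lem:reg}, this holds on the convex hull of the pairs $(Z_l,P_{l'})$.

\medskip\noindent\emph{Step 1: the weights.} By \eqref{eq:state},
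\[
\tau^{-1}\nabla_{V_k}F=\lambda V_k+\Gamma_k(Z_{k-1},P_k)+O^*(\tau\|V_k\|_F).
\]
The left side has norm at most $\tau$, and $\tau\|V_k\|_F$ is tame by \eqref{eq:budget}. Hence $V_k=O^*(1)$. It follows that the last term is $O^*(\tau)$, and that $Z_k-Z_{k-1}=O^*(\tau)$. We conclude that
\begin{equation}\label{eq:vbar}
V_k=\bar V_k+O^*(\tau),\qquad\text{where }\bar V_k=-\Gamma_k(Z_k,P_k)/\lambda .
\end{equation}

\medskip\noindent\emph{Step 2: Hamilton's equations.} By the chain rule and \eqref{eq:state},
\[
P_{k-1}=P_k+\tau\nabla\Omega(Z_{k-1})+\tau\,\nabla_Z\inner{P_k,\Phi_k(Z,V_k)}\big|_{Z=Z_{k-1}}+O^*(\tau^2).
\]
On the other hand, at the point $(Z_k,P_k)$ we have
\[
\nabla_P\ch_k=Z^\circ+\Phi_k(Z_k,\bar V_k),\qquad \nabla_Z\ch_k=\nabla\Omega(Z_k)+\nabla_Z\inner{P_k,\Phi_k(Z,\bar V_k)}\big|_{Z=Z_k}.
\]
Using \eqref{eq:vbar} and $Z_k-Z_{k-1}=O^*(\tau)$, we get
\begin{equation}\label{eq:ham}
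Z_k-Z_{k-1}=\tau\nabla_P\ch_k(Z_k,P_k)+O^*(\tau^2),\qquad P_k-P_{k-1}=-\tau\nabla_Z\ch_k(Z_k,P_k)+O^*(\tau^2).
\end{equation}

\medskip\noindent\emph{Step 3: all blocks have almost the same energy function.} Let $\z^t_g=(E_g(\x^t)|E_g(\bh^t))$. Row $j$ of $\Gamma_k(Z,P)$ has the form $\sum_{t,g,a}c_{j,t,g,a}\,\partial^a\phi_k(\z^t_g)$, where $a$ ranges over multi-indices of order at most one. The coefficient $c_{j,t,g,a}$ is linear in $P^t$, affine in $\Sigma^t$, and independent of $k$. Hence
\[
\|\Gamma_k(Z,P)\|_F^2=\sum_j\sum_{t,g,a}\sum_{t',g',a'}c_{j,t,g,a}\,c_{j,t',g',a'}\;\partial_\z^a\partial_{\z'}^{a'}\ck_k(\z^t_g,\z^{t'}_{g'}).
\]
At $(Z_k,P_k)$, the sum of the absolute values of the coefficients is tame, because $\|P_k\|_{\mathrm{sum}}$ and $\|Z_k\|_{\max}$ are tame. The same is true of their derivatives in any unit direction. One derivative of the displayed expression involves derivatives of $\ck_k$ of order at most two in each argument. Since $q=D$, Lemma \ref{lem:kernel} shows that $\ch_k-\ch_D$ and its gradient are $O^*(\sqrt\tau)$ at $(Z_k,P_k)$. So \eqref{eq:ham} also holds with $\ch_D$ in place of $\ch_k$, with errors $O^*(\tau^{3/2})$.

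\medskip\noindent\emph{Step 4: conservation.} Expand $\ch_D$ around $(Z_k,P_k)$. The two leading terms are $\pm\tau\inner{\nabla_Z\ch_D,\nabla_P\ch_D}$ and they cancel, so $\ch_D(Z_k,P_k)-\ch_D(Z_{k-1},P_{k-1})=O^*(\tau^{3/2})$. Summing over the layers, and using Step 3 again, we obtain
\[
\ch_D(Z_D,P_D)=\ch_k(Z_k,P_k)+O^*(\sqrt\tau)\qquad\text{for every }k\in[D].
\]
By \eqref{eq:budget}, some $k$ has $\frac\lambda2\|V_k\|_F^2\le5n$. Since $\Omega(Z_k)\ge0$ and $\inner{P_k,Z^\circ}\ge0$, this $k$ satisfies $-\ch_k(Z_k,P_k)\le\frac\lambda2\|\bar V_k\|_F^2\le5n+O^*(\tau)$. Hence $-\ch_D(Z_D,P_D)\le5n+1$.

It remains to bound the first two terms of $\ch_D(Z_D,P_D)$ by quantities that do not involve $\lambda$. As $\Lambda_j\le5n$, we have $s^t_{j,g}\le(5n/\nu)^2$, and so $\Omega(Z_D)\le25n^2/\nu^2+\nu$. Differentiating $\Lambda$ gives $\inner{P_D,Z^\circ}\le n\nu/2$. Therefore
\[
\frac{\|\Gamma_D(Z_D,P_D)\|_F^2}{2\lambda}\le5n+1+\frac{25n^2}{\nu^2}+\nu+\frac{n\nu}2\le\frac{32n^2}{\nu^2},
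\]
and the lemma follows from the choice of $\lambda$.
\end{proof}

\subsection{An Output That Cannot Be Improved Is Correct}

\begin{lemma}\label{lem:post}
If $F(V)\le5n$ and $\|\Gamma_D(Z_D,P_D)\|_F\le\nu/R$, then the network fits the sample.
\end{lemma}
\begin{proof}
Let $Y^t=(\Sigma^t_D)^{1/2}$, and let $\br^t_{j,g}$ be its rows, so that $s^t_{j,g}=\|\br^t_{j,g}\|^2$. Put
\[
\ell_j=\max_{t,g}\big(|h^t_{j,g}-y^t_{j,g}|+\nu\|\br^t_{j,g}\|\big).
\]
Then $\ell_j\le\Lambda_j\le\ell_j+2\nu$, and in particular $\ell_j\le5n$. Let $\z^t_g=(E_g(\x^t)|E_g(\bh^t_D))\in[-6n,6n]^N$. For a coordinate $a$ of $\z^t_g$ that holds an entry of $\bh_D^t$, let $\br^t_g(a)$ be the matching row of $Y^t$. For an input coordinate let $\br^t_g(a)=0$. For a polynomial $p$ on $\reals^N$ define
\[
\ell_j(p)=\max_{t,g}\Big(|p(\z^t_g)-y^t_{j,g}|+\nu\Big\|\sum_a\partial_ap(\z^t_g)\,\br^t_g(a)\Big\|\Big).
\]
We claim that if $p$ has degree at most $K$ and $\|p-z_{(j)}\|_\coef\le2M$, then
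\begin{equation}\label{eq:noimprove}
\ell_j\le\ell_j(p)+4\nu .
\end{equation}
Here $z_{(j)}$ is the variable of label $j$ at the first location of the window. Its value at $\z^t_g$ is $h^t_{j,g}$.

To prove this, let $\bu$ be the vector that Lemma \ref{lem:smooth} gives for $\phi_D$ and $p-z_{(j)}$. Let $U$ have $\bu$ as row $j$ and zeros elsewhere, so that $\|U\|_F\le R$. For $\theta\in[0,1]$ put
\[
\bh^t(\theta)=\bh^t_D+\theta\bv^t_D(\bh^t_D,U),\qquad Y^t(\theta)=\big(\Id+\theta A^t_D(\bh^t_D,U)\big)Y^t,
\]
and consider the states $Z(\theta)=(\bh^t(\theta),Y^t(\theta)Y^t(\theta)^\top)_t$. We have $Z(0)=Z_D$ and $Z'(0)=\Phi_D(Z_D,U)$. Only entries and rows of label $j$ move, so among the losses only $\Lambda_j$ changes. These entries and rows are affine in $\theta$, and $\br\mapsto\sqrt{1+\|\br\|^2}$ is convex. So $\Lambda_j$ is convex in $\theta$, and
\[
\Lambda_j(Z(1))\ge\Lambda_j(Z_D)+\inner{\Gamma_D(Z_D,P_D),U}\ge\ell_j-\nu .
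\]
Let $\psi=\inner{\bu,\phi_D}-(p-z_{(j)})$. Entry $(j,g)$ of $\bh^t(1)$ is $(p+\psi)(\z^t_g)$, and the matching row of $Y^t(1)$ is $\sum_a\partial_a(p+\psi)(\z^t_g)\br^t_g(a)$. Since $|\psi|+\|\nabla\psi\|_1\le\nu/(5n)$ at $\z^t_g$, and $\nu\|\br^t_g(a)\|\le5n$, we get $\Lambda_j(Z(1))\le\ell_j(p)+\nu+2\nu$. This proves \eqref{eq:noimprove}.

We now show, by induction on the level of $j$, that $\ell_j\le96\nu$. This suffices, as $96\nu<\gamma\le\frac12$. Suppose that the bound holds at all lower levels, and view $\tilde p_j$ as a polynomial on $\reals^N$. It reads only coordinates with $\nu\|\br^t_g(a)\|\le96\nu$. By Lemma \ref{lem:weak} and \eqref{eq:noimprove},
\[
\ell_j\le1-2\gamma+96\nu KM(N+1)^{K/2}+4\nu\le1-\gamma .
\]
Next take $p=T(z_{(j)})$. Lemma \ref{lem:cubic} gives $\ell_j(p)\le\ell_j-\ell_j(1-\ell_j)/12$, so \eqref{eq:noimprove} yields $\ell_j(1-\ell_j)\le48\nu$. Thus $\min(\ell_j,1-\ell_j)\le96\nu$. Since $1-\ell_j\ge\gamma>96\nu$, we have $\ell_j\le96\nu$.
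\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:joint}]
Item 1 follows from Lemmas \ref{lem:energy} and \ref{lem:post}.

For item 2, at $V=0$ we have $\bh_k=0$ and $\Sigma_k=k\tau\Id$. So $\Lambda_j\le2$, $\Omega_k\le2$, and $F(0)\le4n$. Let $1/\mu$ be a tame bound on $\|\nabla^2F\|$ over $\{F\le5n\}$, given by Lemma \ref{lem:reg}. Consider a step from a point with $F(V)\le4n$. For $0\le\theta\le\mu$, as long as the segment from $V$ to $V-\theta\nabla F(V)$ lies in $\{F\le5n\}$, Taylor's theorem gives
\[
F(V-\theta\nabla F(V))\le F(V)-\tfrac\theta2\|\nabla F(V)\|^2\le4n .
\]
By continuity the segment never leaves $\{F\le5n\}$, and the inequality holds for $\theta=\mu$. As $F\ge0$, the algorithm stops within $8nD^4/\mu$ steps, at a point with $F\le4n$.

For the error bound, \eqref{eq:budget} places $V$ in the Euclidean ball of radius $\sqrt{10nD/\lambda}$ in dimension $nqD$. This ball does not depend on the sample. On it, every input satisfies $\|J_{l,k}\|\le\exp(C_0\sqrt{10n/\lambda})$. By \eqref{eq:d1}, the output is therefore $\exp(O^*(1))$-Lipschitz in $V$, uniformly in the input. A net of the ball gives a class of $\exp(O^*(D^2))$ functions that approximates each of these networks within $\frac18$. By Lemma \ref{lem:occam}, the expected error is $O^*(D^2)/m=\poly(\Pi)/m$.
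\end{proof}

\section{Proof of Theorem \ref{thm:layer}: Each Label Uses Few Layers}

Let $\ell^k_j=\max_{t,g}|(\bh^t_k)_{j,g}-y^t_{j,g}|$. We have $\ell^0_j=1$, and $\ell^k_j$ does not increase with $k$. So all the points $\z^t_{k,g}$ have entries in $[-2,2]$.

We ask that each of the following polynomials be approximated within $\eta$, at all the points $\z^t_{k,g}$ of the relevant block, by some $\inner{\bu,\phi_k}$ with $\|\bu\|\le R$. As before, $z_{(j)}$ is the variable of label $j$ at the first location of the window.
\begin{itemize}
\item For $k=1$: the polynomials $\tilde p_j$ with $j\in L_1$.
\item For $k\ge2$: the polynomials $\tilde p_j-z_{(j)}$ with $j\in L_i\setminus L_{i-1}$ and $i\ge2$, provided that $\ell^{k-1}_l\le\gamma$ for all $l\in L_{i-1}$.
\item For $k\ge2$: the polynomials $T(z_{(j)})-z_{(j)}$ with $j\in[n]$.
\end{itemize}
They all have coefficient norm at most $2M$, and are bounded by $4$ at these points. The request is met with probability at least $1-1/m$. For smooth $\sigma$, use Lemma \ref{lem:smooth} with $\delta=1/(mD)$, $\rho=2$ and a small enough inverse polynomial $\zeta$. For general $\sigma$, use the next lemma, proved in Section \ref{sec:neurons}, with $\delta=1/(2nDm^2|G|)$ and $R=\sqrt q$. A union bound applies, because $\phi_k$ is independent of the sample and of the earlier blocks.

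\begin{lemma}\label{lem:general}
Let $0<\eta,\delta\le\frac14$. Let $\phi$ be a $\beta$-Xavier layer on $\reals^{N'}$, $N'\le N$, with $\zeta^2=c\eta$ and $q\ge CM^2N^K\eta^{-K-2}\ln^C(2/\delta)$. For each polynomial $p$ of degree at most $K$ with $\|p\|_\coef\le2M$ there is $\bu=\bu(W,\bb)$ with the following property. For each $\z\in[-2,2]^{N'}$ with $|p(\z)|\le4$, with probability at least $1-\delta$ we have $\|\bu\|\le\sqrt q$ and $|\inner{\bu,\phi(\z)}-p(\z)|\le\eta$.
\end{lemma}

Approximation, optimization, rounding and discarding a row each cost at most $\eta$. By Lemma \ref{lem:weak}, for $k$ and $j$ as in the first two items,
\begin{equation}\label{eq:start}
\ell^k_j\le1-2\gamma+4\eta\le1-\gamma .
\end{equation}
Now let $1\le k<D$ and suppose that $\ell:=\ell^k_j\in[\gamma,1-\gamma]$. Then $4\eta\le\gamma/48\le\ell(1-\ell)/24$. Lemma \ref{lem:cubic} with $s=0$ gives $\ell^{k+1}_j\le\ell-\ell(1-\ell)/24$, and hence
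\[
\frac{\ell^{k+1}_j}{1-\ell^{k+1}_j}\le\frac{\ell}{1-\ell}\cdot\frac{23+\ell}{24+\ell}\le\frac{24}{25}\cdot\frac{\ell}{1-\ell}.
\]
On $[\gamma,1-\gamma]$ the ratio $\ell/(1-\ell)$ lies in $[\gamma,1/\gamma]$. So at most $t_0=\lceil50\ln(1/\gamma)\rceil+1$ indices $k$ have $\ell^k_j\in[\gamma,1-\gamma]$. Together with \eqref{eq:start}, induction on $i$ shows that $\ell_j^{i(t_0+1)}<\gamma$ for all $j\in L_i$. Since $D\ge r(t_0+1)$, the network fits the sample.

It remains to count the networks that can arise. If row $j$ of $V_k$ is non-zero, then $\ell^k_j\le\ell^{k-1}_j-\eta$. This happens at most $\gamma/\eta=200$ times with $\ell^{k-1}_j>1-\gamma$, at most $200$ times with $\ell^{k-1}_j<\gamma$, and at most $t_0$ times in between. So the network has at most $n(t_0+400)$ non-zero rows, whatever its depth. Each has $nD$ possible positions and $\exp(O(q\ln(qR/\eta)))$ possible values. Given the random layers, the network thus belongs to a class of size $\exp(\tilde O(nq))$ that does not depend on the sample. Lemma \ref{lem:occam} completes the proof. \qed

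\section{Conclusion and Future Work}

Our results add two points to the account of deep hierarchical models in \cite{daniely2026}.
\begin{itemize}
\item \textbf{No training order is needed.} Ordinary gradient descent on one objective learns hierarchies of polynomial depth. The induction over the levels takes place only in the analysis of the final output.
\item \textbf{Depth costs almost no samples.} Up to logarithmic factors, the worst case rate for $r$ levels is the same as for one level, and a residual network attains it.
\end{itemize}

Several limitations remain. Theorem \ref{thm:joint} uses full batch gradients, a smooth activation, access to the input in every block, and Jacobian penalties. We do not know whether weight decay alone suffices. Its bounds are polynomials of large degree, and they depend polynomially on $|G|$. The optimal rate is proved only for the layerwise algorithm, which also rounds and discards rows, and it would be interesting to attain it by joint training. Both of our losses measure the worst error on the sample. This is what prevents errors from accumulating across the levels, and we have no comparable result for the usual averaged losses. Finally, as in \cite{daniely2026}, the inner weights are not trained and every example reveals all its labels.

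\section{More Preliminaries}

\subsection{Moments and Concentration}
For a random variable $X$ write $\|X\|_{L^s}=(\E|X|^s)^{1/s}$. We use three standard results.

\begin{lemma}[Hypercontractivity \cite{janson1997}]\label{lem:hyper}
If $X$ is a polynomial of degree at most $k$ in independent standard Gaussians, then $\|X\|_{L^s}\le(s-1)^{k/2}\|X\|_{L^2}$ for $s\ge2$. Hence, by the Paley--Zygmund inequality, $\Pr(|X|\ge\frac12\|X\|_{L^2})\ge\frac9{16}9^{-k}$.
\end{lemma}

\begin{lemma}[Marcinkiewicz--Zygmund \cite{renliang2001}]\label{lem:mz}
If $X_1,\dots,X_q$ are i.i.d.\ and $s\ge2$, then $\|\frac1q\sum_iX_i-\E X_1\|_{L^s}\le C\sqrt{s/q}\,\|X_1\|_{L^s}$.
\end{lemma}

\begin{lemma}[Uniform convergence \cite{ssbd2014}]\label{lem:vc}
Consider a class of events of VC dimension $v\ge1$, and $q$ i.i.d.\ points. With probability at least $1-\delta$, the frequency of every event in the class is within $C\sqrt{(v+\ln(1/\delta))/q}$ of its probability.
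\end{lemma}

\subsection{A Generalization Bound}
We use the following form of Occam's razor.

\begin{lemma}\label{lem:occam}
Let $\cf$ be a class of at most $\exp(s)$ functions from $\cx^G$ to $\reals^I$, which may be random but is independent of the sample. Suppose that with probability at least $1-1/m$, the output $\hat\f$ of a learner fits the sample and is within $\frac18$ of a member of $\cf$, in every coordinate and on every input. Then $\E\,\Err_\cd(\hat\f)\le(s+2)/m$.
\end{lemma}
\begin{proof}
Call $\x$ bad for $\f\in\cf$ if $f^*_{j,g}(\x)f_{j,g}(\x)<\frac14$ for some $j,g$. On the assumed event, the member close to $\hat\f$ has no bad point in the sample, and $\hat\f$ errs only on its bad points. The probability that the sample misses the bad set of some member, although that set has measure above $\epsilon$, is at most $\min(1,\exp(s-\epsilon m))$. The integral of this over $\epsilon\ge0$ is $(s+1)/m$. The failure event adds at most $1/m$.
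\end{proof}

\section{A Hard Family of Hierarchies and Proof of Theorem \ref{thm:lower}}

At each location, call the first $n$ input coordinates \emph{selectors} and the others \emph{data}. A window has $w(d-n)\ge N/3$ data coordinates, which we denote by $z_a$. Let $u_j$ be selector $j$ at the first location of the window. For each $j\in[n]$, choose independently a uniformly random family $\mathcal A_j$ of $K$-subsets of the data coordinates, and put
\[
p_j=2\sum_{A\in\mathcal A_j}\prod_{a\in A}z_a+2u_j-3,\qquad f^*_{j,g}(\x)=\sign\big(p_j(E_g(\x))\big).
\]
On Boolean inputs $p_j$ is an odd integer, and $\|p_j\|_\coef=O(N^{K/2})$. So $\f^*$ has a $(1,K,O(N^{K/2}))$-hierarchy.

Fix $g_0\in G$. For each of the $H$ pairs $(j,A)$, where $A$ is a $K$-subset of the data coordinates, let $\x^{j,A}$ have ones exactly at selector $j$ of $g_0$ and at the data coordinates $A$ of the window of $g_0$. On this input every window has at most $K$ non-zero data coordinates, so the sum in each polynomial is $0$ or $1$. All labels of $\x^{j,A}$ other than $(j,g_0)$ are therefore $-1$, while label $(j,g_0)$ is $1$ exactly when $A\in\mathcal A_j$. All labels of the zero input are $-1$.

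Let $\cd$ give mass $1/(2m)$ to each $\x^{j,A}$, and the remaining mass to the zero input. Each $\x^{j,A}$ is absent from the sample with probability $(1-\frac1{2m})^m\ge\frac12$. In that case its label $(j,g_0)$ is a uniform bit that is independent of the labeled sample, so the learner errs on it with probability at least $\frac12$. The expected error, averaged over the target, is thus at least $H/(8m)$. Some target attains this bound. \qed

\section{Random Neurons and Proofs of Lemmas \ref{lem:smooth}, \ref{lem:kernel} and \ref{lem:general}}\label{sec:neurons}

Put $\alpha=\zeta/\sqrt{N'}$. Row $i$ of $W$ is $\alpha\vomega_i$, where $\vomega_i$ is a standard Gaussian vector. We use multi-index notation, and write $p(\z)=\sum_{|a|\le K}p_a\z^a$.

\begin{proof}[Proof of Lemma \ref{lem:smooth}]
With probability at least $1-\delta/2$, all entries of all the $\vomega_i$ are at most $\sqrt{2\ln(4qN/\delta)}$ in absolute value. This gives the bound on the rows. Let $Q=O(N^K)$ be the number of multi-indices with $|a|\le K$, and define $X_i\in\reals^Q$ by $X_{i,a}=\sigma^{(|a|)}(b_i)\,\vomega_i^a/a!$. Taylor's theorem around $b_i$ gives
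\begin{equation}\label{eq:taylor}
\sigma(\alpha\inner{\vomega_i,\z}+b_i)=\sum_{|a|\le K}X_{i,a}\alpha^{|a|}\z^a+\psi_i(\z),\qquad|\psi_i(\z)|+\|\nabla\psi_i(\z)\|_1\le C(\zeta\Delta\rho)^{K+1},
\end{equation}
whenever $\rho\ge1$ and $\|\z\|_\infty\le\rho$.

We show that the vectors $X_i$ span $\reals^Q$ in a well conditioned way. Fix a unit vector $\bv\in\reals^Q$. For some $s\le K$, its coordinates with $|a|=s$ have norm at least $(K+1)^{-1/2}$. Since $\sigma$ is bounded and non-constant, it is not a polynomial. So the continuous function $\sigma^{(s)}$ is bounded away from zero on some interval, and $|\sigma^{(s)}(b_i)|\ge c$ with probability at least $c$, uniformly in $\beta\in[\frac12,1)$. Given such $b_i$, the variable $\inner{\bv,X_i}$ is a polynomial in $\vomega_i$ of degree at most $K$ and coefficient norm $\Omega(1)$. Each of the $Q$ orthonormal Hermite polynomials of degree at most $K$ has coefficient norm $O(1)$. Expanding in this basis and using Cauchy--Schwarz, we see that our polynomial has $L^2$ norm $\Omega(Q^{-1/2})$. By Lemma \ref{lem:hyper}, there is a constant $c_1>0$ such that
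\[
\Pr\big(|\inner{\bv,X_i}|\ge c_1/\sqrt Q\big)\ge c_1\qquad\text{for every unit vector }\bv.
\]
These events are unions of two halfspaces in $\reals^Q$, so they form a class of VC dimension $O(Q)$. By Lemma \ref{lem:vc}, with probability at least $1-\delta/2$ each of them occurs for at least $c_1q/2$ indices $i$. Then $\frac1q\sum_i\inner{\bv,X_i}^2\ge c_1^3/(2Q)$ for all unit $\bv$. So the map $\bu\mapsto q^{-1/2}\sum_iu_iX_i$ has a right inverse of norm $O(\sqrt Q)$.

Let $\bu$ be the image of $(\alpha^{-|a|}p_a)_a$ under this right inverse. Then $\|\bu\|\le C\sqrt Q\alpha^{-K}\|p\|_\coef\le C(N/\zeta)^K\|p\|_\coef$. By \eqref{eq:taylor}, $\inner{\bu,\phi}-p=q^{-1/2}\sum_iu_i\psi_i$. The error bound follows, since $q^{-1/2}\|\bu\|_1\le\|\bu\|$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:kernel}]
After the conditioning, the $qD$ neurons are still independent and identically distributed. Each of the at most $(N+1)^4$ partial derivatives of $\ck_k$ in question is an average of $q$ i.i.d.\ functions, whose mean does not depend on $k$. These functions are bounded by $O(1)$ and are $O(1)$-Lipschitz in the $\ell^\infty$ norm, because the rows have $\ell^1$ norm at most $1$ and $\sigma$ has three bounded derivatives. Take a grid of mesh at most $q^{-1/2}$ in $[-\rho,\rho]^{2N}$, with at most $(4\rho\sqrt q)^{2N}$ points. By Hoeffding's inequality and a union bound over the blocks, the derivatives and the grid, with probability at least $1-\frac1{2m}$ all these averages are within $O\big(\sqrt{N\ln(\rho qDmN)/q}\big)$ of their means on the grid. Passing to the whole cube adds $O(q^{-1/2})$.
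\end{proof}

The last proof follows the Hermite construction of \cite{daniely2026}. The gain in width comes from using hypercontractivity in place of truncation.

\begin{proof}[Proof of Lemma \ref{lem:general}]
Let $H_s$ be the monic Hermite polynomials, defined by $\exp(tx-t^2/2)=\sum_sH_s(x)t^s/s!$. For a multi-index $a$ let $H_a(\vomega)=\prod_iH_{a_i}(\omega_i)$. These polynomials are orthogonal under the Gaussian measure, with $\E H_a^2=a!$. Let $X$ be a standard Gaussian. As $\sigma$ is not a polynomial, we can fix $K'\ge K$ such that the function
\[
\chi(\rho)=\rho^{-K'}\E[H_{K'}(X)\sigma(\rho X)]
\]
does not vanish at $\rho=1$. Since $\sigma$ is Lipschitz, $\chi$ is Lipschitz near $1$.

Append $b_i/\beta$ to $\vomega_i$. Neuron $i$ then computes $\sigma(\inner{\vomega_i,\bv})$, where $\bv=(\alpha\z|\beta)$ and $\vomega_i$ is a standard Gaussian vector in $\reals^{N'+1}$. Let $\rho=\|\bv\|$, and note that $|\rho^2-1|\le3\zeta^2$. For any vector $\mathbf t$, shifting the Gaussian twice gives
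\[
\E\big[e^{\inner{\mathbf t,\vomega}-\|\mathbf t\|^2/2}\sigma(\inner{\vomega,\bv})\big]=\E\,\sigma(\rho X+\inner{\mathbf t,\bv})=\E\big[e^{\theta X-\theta^2/2}\sigma(\rho X)\big],\qquad\theta=\inner{\mathbf t,\bv}/\rho .
\]
Differentiating at $\mathbf t=0$, we get $\E[H_a(\vomega)\sigma(\inner{\vomega,\bv})]=\bv^a\chi(\rho)$ whenever $|a|=K'$. Define
\[
\check p(\vomega)=\frac1{\chi(1)}\sum_{|a|\le K}p_a\,\alpha^{-|a|}\beta^{|a|-K'}H_{(a,K'-|a|)}(\vomega),\qquad u_i=\frac{\check p(\vomega_i)}{\sqrt q}.
\]
Then $\inner{\bu,\phi(\z)}$ is an average of $q$ i.i.d.\ terms with mean $p(\z)\chi(\rho)/\chi(1)$. This mean is within $\eta/2$ of $p(\z)$ if the constant $c$ is small enough.

By orthogonality, $\|\check p\|_{L^2}\le CM\alpha^{-K}\le CM(N/\eta)^{K/2}$. Put $s=\ln(2/\delta)\ge2$. By Lemmas \ref{lem:hyper} and \ref{lem:mz}, the deviation of the average from its mean has $L^s$ norm at most $Cs^{(K'+1)/2}\|\check p\|_{L^2}/\sqrt q$. By the triangle inequality in $L^{s/2}$, the variable $\|\bu\|$ has $L^s$ norm at most $\|\check p\|_{L^s}\le s^{K'/2}\|\check p\|_{L^2}$. By Markov's inequality, each of these two variables exceeds three times its $L^s$ norm with probability at most $3^{-s}\le\delta/2$. For $q$ as in the statement, the resulting bounds are at most $\eta/2$ and $\sqrt q$ respectively.
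\end{proof}

\end{document}
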